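\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{An Exact Test for Nonovershooting and Nonpeaking Fixed-Time Stabilizers of Linear Systems with Convex Semialgebraic Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a multi-input linear plant of order $n$ whose matrices vary arbitrarily in time in a compact convex semialgebraic set, such as a polytope. A recursion on subspaces with at most $n$ steps decides whether the state can be brought to the origin in an arbitrarily short time while a given output neither leaves a convex cone nor peaks. If the test is passed, a continuous static feedback does this from any prescribed compact set of strictly safe states. The closed loop is globally fixed-time stable and input-to-state safe. If the test fails, no causal controller solves the problem, even one that measures the uncertain matrices. Without output constraints, the same test shows that arbitrarily fast exponential stabilizability is equivalent to fixed-time stabilizability.
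\end{abstract}

\section{Introduction}

A nonovershooting stabilizer drives the state to a set-point on the boundary of the safe set without crossing that boundary. Krstic and Bement \cite{KB} designed such controllers for strict-feedback systems. Polyakov and Krstic added finite-time convergence, first for the integrator chain \cite{PK1} and then for multi-input linear plants with conic constraints \cite{PK2}. Under a sufficient algebraic condition, they turn a linear nonovershooting stabilizer of the unperturbed model into a homogeneous one, and they examine perturbations afterwards. This leaves open a question that precedes any design: for which uncertain plants does a nonovershooting finite-time stabilizer exist?

For linear plants with time-varying uncertainty, stabilizability with a given decay rate is characterized by polyhedral control Lyapunov functions \cite{BM}. Their complexity has no a priori bound, so they give no finite test. Structural results cover special classes, such as triangular uncertainties \cite{TB,FK} and single-input plants with independently varying entries \cite{Wei}. Petersen \cite{Pe2} relates quadratic stabilizability at arbitrary rates to controllability for another special class.

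More recently, Labbadi, Polyakov and Efimov \cite{LPE} gave sufficient conditions for finite-time stabilization of switched plants that admit a common dilation. Picchiotti, Alves Lima and Girard \cite{PAG} characterized fixed-time stabilizability of \emph{discrete-time} switched plants by a recursion on subspaces. Exact conditions for safe linear feedback of a known plant are studied in \cite{MMOA}. To our knowledge, no exact test is available for general uncertain plants in continuous time, even without constraints.

Let the plant $(A,B)$ range over a compact convex semialgebraic set $\cP$, and let $y=Cx$ be the constrained output. We call nonzero vectors $\eta_1,\dots,\eta_d\in\R^n$, $d\ge1$, a \emph{blocking family for $C$} if there are plants $(A_i,B_i)\in\cP$ such that
\begin{equation}\label{eq:block}
B_i^\top\eta_i=0,\qquad A_i^\top\eta_i\in\spn\{\eta_1,\dots,\eta_d\}+\im C^\top,\qquad i=1,\dots,d .
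\end{equation}
Each vector may use its own plant. This distinguishes \eqref{eq:block} from a Hautus test applied to the plants one at a time. We prove the following.
\begin{itemize}
\item Suppose that there is no blocking family. Then, for any convex cone of safe outputs, any compact set of strictly safe initial states and any deadline, there is a continuous static fixed-time stabilizer with neither overshoot nor output peaking (Theorem~\ref{thm:main}).
\item Suppose that there is one. Then, for almost every initial state, any causal controller that meets a short deadline $T$ must allow an output peak of order at least $1/T$ (Lemma~\ref{lem:obstruction}).
\item Without constraints, arbitrarily fast exponential stabilizability and fixed-time stabilizability are both equivalent to the absence of a blocking family for $C=0$ (Theorem~\ref{thm:free}).
\item For one input, the test forces the strict-feedback form. For small norm-bounded uncertainties, it reduces to linear algebra (Corollaries~\ref{cor:single} and~\ref{cor:margin}).
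\end{itemize}
The absence of peaking \cite{SK} is part of the problem solved here. A plant that fails the test for $C$ but passes it for $C=0$ may still admit a nonovershooting finite-time stabilizer with large output peaks, or one for a smaller set of initial states. We do not decide that weaker problem.

The design uses two known ideas, robust backstepping \cite{FK} and implicitly defined Lyapunov functions \cite{Ko,PEP}. What is new is that backstepping works along a flag of subspaces in which the plant need not be triangular, and that no other method can succeed when this flag does not exist.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:block} gives the test and the obstruction. Sections~\ref{sec:back} and~\ref{sec:non} construct the stabilizers. Examples and conclusions follow.

\textit{Notation.} $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ is the maximum norm, $\|\cdot\|$ is the spectral norm of a matrix, and $s_+=\max\{s,0\}$. Smooth means $C^\infty$. The gradient $\nabla$ is taken in the state variable, and $D^+$ is the upper right Dini derivative.

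\section{Problem Statement}\label{sec:problem}

The plant is
\begin{equation}\label{eq:plant}
\dot x=A(t)x+B(t)u+q(t),\qquad y=Cx,\qquad x(0)=x_0,
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $y\in\R^p$. The \emph{parameter signal} $t\mapsto(A(t),B(t))\in\cP$ is any measurable function. The disturbance $q\in L^\infty$ is zero unless stated otherwise. The matrix $C$ either has full row rank or is zero, the latter meaning that there are no constraints.

\begin{assumption}\label{as:P}
The set $\cP\subset\R^{n\times n}\times\R^{n\times m}$ is nonempty, compact, convex and semialgebraic.
\end{assumption}

This assumption is in force throughout. It covers polytopic, interval and norm-bounded uncertainties.

By a \emph{controller} we mean either of the following.
\begin{itemize}
\item A continuous feedback $u(x)$ all of whose closed-loop solutions extend to $[0,\infty)$.
\item For a given $x_0$, a causal map from parameter signals to locally integrable controls. Causality means that signals which agree a.e.\ on $[0,t]$ produce controls which agree a.e.\ on $[0,t]$.
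\end{itemize}
The second kind may use time, memory and the current value of $(A,B)$. A controller \emph{ensures} a property if the property holds for all parameter signals and all corresponding solutions.

\begin{definition}
A continuous feedback $u:\R^n\to\R^m$ is a \emph{fixed-time stabilizer with deadline $T$} if the origin is Lyapunov stable uniformly in the parameter signal, and every closed-loop solution extends to $[0,\infty)$ and vanishes for $t\ge T$.
\end{definition}

For $\cO\subset\R^p$ put $\widehat\cO=\{sy: 0\le s\le1,\ y\in\cO\}$.

\begin{definition}\label{def:non}
Let $\cO\subset\R^p\setminus\{0\}$ be open and convex, and let $Q\subset\R^n$ be a nonempty compact set with $CQ\subset\cO$. A fixed-time stabilizer with deadline $T$ is a \emph{nonovershooting stabilizer for $(\cO,Q,T)$} if there is a compact set $\Omega$, positively invariant for all parameter signals, such that
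\[
Q\subset\Omega,\qquad C\Omega\subset\widehat\cO .
\]
\end{definition}

For example, consider a safe cone $\Sigma=\{x:h_i^\top x\ge0,\ i=1,\dots,s\}$ as in \cite{PK2}, with $h_i\neq 0$, and a compact set $Q$ in its interior. Let the rows of $C$ be a basis of the span of the $h_i^\top$, and take
\[
\cO=C(\operatorname{int}\Sigma)\cap\{|y|<M\},\qquad M>\max_{x\in Q}|Cx|.
\]
Then solutions from $Q$ stay in $\Sigma$, so there is no overshoot. They also satisfy $|y(t)|<M$ however small $T$ is, so there is no peaking. If $\cO$ is a small ball, the output is confined to a thin neighborhood of a segment ending at the origin.

Our first aim is to decide from $\cP$ and $C$ whether such stabilizers exist for all $(\cO,Q,T)$. Our second aim is to make them input-to-state safe \cite{KA,PK2} with respect to $q$.

\section{Blocking Families}\label{sec:block}

\subsection{A recursion on subspaces}

For a subspace $L\subset\R^n$ let
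\[
Z(L)=\{\eta\in L:\ B^\top\eta=0\ \text{ and }\ A^\top\eta\in L\ \text{ for some }(A,B)\in\cP\}.
\]
This is a union of subspaces, one for each plant. Define
\begin{equation}\label{eq:rec}
L_0=\R^n,\qquad L_{k+1}=\im C^\top+\spn Z(L_k).
\end{equation}
Since $Z(L_k)$ and $\im C^\top$ lie in $L_k$, the sequence is nonincreasing. Hence $L_{n+1}=L_n$.

\begin{lemma}\label{lem:flag}
There is no blocking family for $C$ if and only if $Z(L_n)=\{0\}$. In that case there are subspaces $\{0\}=X_{-1}\subsetneq X_0\subsetneq\dots\subsetneq X_\ell=\R^n$ such that
\begin{equation}\label{eq:flag}
Z(X_k)\subset X_{k-1},\qquad k=0,\dots,\ell,
\end{equation}
and $X_0=\im C^\top$ if $C\ne0$.
\end{lemma}

\begin{proof}
If a blocking family lies in $L_k$, then by \eqref{eq:block} it lies in $Z(L_k)\subset L_{k+1}$. So every blocking family lies in $Z(L_n)$. Conversely, let $Z(L_n)\neq\{0\}$, and choose in $Z(L_n)$ a basis of its span. Since $L_n=\im C^\top+\spn Z(L_n)$, this basis is a blocking family.

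If $Z(L_n)=\{0\}$, then $L_n=\im C^\top$. Take for $X_0,\dots,X_\ell$ the distinct nonzero terms of \eqref{eq:rec} in increasing order.
\end{proof}

\begin{remark}
The proof shows that $d\le n$ suffices in \eqref{eq:block}. So, for rational data, the existence of a blocking family is decidable by the Tarski--Seidenberg theorem \cite{BCR}. It is NP-hard in general: for $A=0$ and a square interval matrix $B$, it asks whether some $B$ is singular \cite{PR}.

If $\cP$ is a single plant and $C=0$, then $L_k^\perp=\im[B,AB,\dots,A^{k-1}B]$ and the test is Kalman's. For a single plant and $C\neq0$, it is the classical test for right invertibility together with the absence of invariant zeros \cite{TSH}.
\end{remark}

\subsection{The obstruction}

A blocking family lets the uncertainty keep the input away from a dominant coordinate of the state. The switching rule below uses hysteresis, a device familiar from adaptive control \cite{MMG}.

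\begin{lemma}\label{lem:obstruction}
Let $\eta_1,\dots,\eta_d$ be a blocking family for $C$, and let $\Xi$ be the matrix with rows $\eta_i^\top$. There are constants $\omega,c>0$ with the following property. For every $x_0$ and every controller, some parameter signal and some corresponding solution satisfy
\begin{equation}\label{eq:lower}
|\Xi x(t)|_\infty\ \ge\ e^{-\omega t}|\Xi x_0|_\infty-c\int_0^t|y(\tau)|\,d\tau\qquad\text{for all }t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\xi=\Xi x$. We may assume $\xi(0)\ne0$. By \eqref{eq:block} there are $\omega,c>0$ such that, while the plant $(A_i,B_i)$ acts,
\[
|\dot\xi_i|\le\tfrac{\omega}{2}|\xi|_\infty+c|y|
\]
whatever the control is.

Start with an index $i$ for which $|\xi_i|=|\xi|_\infty$. Apply $(A_i,B_i)$ until the first time at which $|\xi|_\infty=2|\xi_i|$, or forever if there is no such time. If $\xi\neq0$ at that time, choose a maximizing index again and repeat. By causality, a switch does not alter the part of the solution already constructed.

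Let $s(t)=|\xi_i(t)|$, where $i$ is the active index. Between switches $|\xi|_\infty\le2s$, so $\dot s\ge-\omega s-c|y|$ almost everywhere. At a switch $s$ doubles. Hence \eqref{eq:lower} holds as long as the construction continues.

Suppose that it ends at a finite time $t_*$, and keep the signal constant afterwards. We claim that $\xi(t_*)=0$. This is clear if the rule stopped at $t_*$. If instead the switching times accumulate at $t_*$, some index $i$ is switched on and off infinitely often. The solution for the resulting signal is continuous at $t_*$, so both $|\xi|_\infty=|\xi_i|$ and $|\xi|_\infty=2|\xi_i|$ hold there, which proves the claim. Thus the right-hand side of \eqref{eq:lower} is nonpositive at $t_*$. It is nonincreasing in $t$, so \eqref{eq:lower} holds for $t\ge t_*$ as well.
\end{proof}\section{Backstepping Along the Flag}\label{sec:back}

The lemmas of this section assume a flag satisfying \eqref{eq:flag}. We write
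\[
x=z_0+\dots+z_\ell,\qquad z_k\in X_k\cap X_{k-1}^\perp,\qquad \bar z_k=z_0+\dots+z_k .
\]
For $\eta\in\R^n$ and $w=(x,u)\in\R^n\times\R^m$ put
\[
H(\eta,w)=\max_{(A,B)\in\cP}\eta^\top(Ax+Bu).
\]
The function $H$ is subadditive and positively homogeneous in each argument. For some constant $c_H$,
\begin{equation}\label{eq:lip}
|H(\eta,w)-H(\eta',w')|\le c_H\bigl(|\eta-\eta'|\,|w|+|\eta'|\,|w-w'|\bigr).
\end{equation}

\subsection{Virtual controls}

At stage $k$ the state is $\bar z_k$. The virtual control consists of all the remaining coordinates together with $u$. It can dominate any term that vanishes when the gradient of the Lyapunov function lies in $X_{k-1}$.

We use the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}: if $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subset g^{-1}(0)$, then $|f|\ge c_0|g|^\theta$ for some $c_0,\theta>0$.

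\begin{lemma}\label{lem:virtual}
For $k=0,\dots,\ell$ there is a smooth map $g_k:X_k\times[2,\infty)\to X_k^\perp\times\R^m$ such that
\begin{equation}\label{eq:dom}
H\bigl(\eta,g_k(\eta,R)\bigr)\le1-R\dist(\eta,X_{k-1})\qquad\text{for }|\eta|\le R .
\end{equation}
On the set $\{|\eta|\le R\}$, the map $g_k$ and each of its derivatives are bounded by a power of $R$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projector onto $X_k^\perp$. For $\eta\in X_k$, let $\mu(\eta)$ be the point of least norm in the compact convex set
\[
S(\eta)=\{(\Pi A^\top\eta,\,B^\top\eta):(A,B)\in\cP\}\subset X_k^\perp\times\R^m .
\]
The map $S$ is Lipschitz in the Hausdorff metric, so $\mu$ is continuous and $|\mu|$ is Lipschitz. Since $s^\top\mu(\eta)\ge|\mu(\eta)|^2$ for all $s\in S(\eta)$, we have
\[
H(\eta,-\mu(\eta))\le-|\mu(\eta)|^2 .
\]
The function $|\mu|^2$ is semialgebraic, and its zero set is $Z(X_k)\subset X_{k-1}$. Hence $|\mu(\eta)|^2\ge c_0\dist(\eta,X_{k-1})^\theta$ for $|\eta|\le1$.

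Let $\mu_\delta$ be the convolution of $\mu$ with a standard mollifier of radius $\delta\le1$ on $X_k$. By \eqref{eq:lip}, the Lipschitz property of $|\mu|$ and Jensen's inequality, there is $c_1$ such that
\[
H(\eta,-\mu_\delta(\eta))\le-c_0\dist(\eta,X_{k-1})^\theta+c_1\delta\qquad\text{for }|\eta|\le1 .
\]
Set $g_k(\eta,R)=-R^{N-1}\mu_\delta(\eta/R)$ with $\delta=R^{-2N}$. For $|\eta|\le R$ and $s=\dist(\eta/R,X_{k-1})\le1$ we get
\[
H(\eta,g_k(\eta,R))\le-c_0R^Ns^\theta+c_1R^{-N}.
\]
Take $N$ so large that $c_1R^{-N}\le\frac12$ and $c_0R^N(2R^2)^{-\theta}\ge R^2$ for all $R\ge2$. In each of the cases $R^2s\le\frac12$ and $R^2s>\frac12$, the right-hand side is then at most $1-R^2s$. This is \eqref{eq:dom}.

Finally, the derivatives of $\mu_\delta(\eta)$ of order $j$ in $(\eta,\delta)$ are $O(\delta^{-j})$ for $|\eta|\le1$. This gives the stated bounds.
\end{proof}

\subsection{Contractive sets with polynomial gains}

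\begin{lemma}\label{lem:back}
Let $W_0:X_0\to[0,\infty)$ be smooth with uniformly positive definite Hessian, and let $\min W_0<\frac12$. There are integers $0=\nu_0<\nu_1<\dots<\nu_\ell<N$ and smooth maps $\alpha_k(\bar z_{k-1},\lambda)$ and $K(x,\lambda)$, defined for $\lambda\ge2$, such that
\begin{equation}\label{eq:W}
W(x,\lambda)=W_0(z_0)+\sum_{k=1}^\ell\lambda^{-2\nu_k}|z_k-\alpha_k(\bar z_{k-1},\lambda)|^2
\end{equation}
has the following properties.
\begin{itemize}
\item[1)] If $\frac12\le W(x,\lambda)\le1$, then $H\bigl(\nabla W,(x,K)\bigr)\le-\lambda$ and $|K|\le\lambda^N$.
\item[2)] Put $\hat z_k=\lambda^{-\nu_k}z_k$ and $\hat x=\sum_k\hat z_k$. Each $\alpha_k$ takes values in $X_k\cap X_{k-1}^\perp$. As a function of $(\hat x,\ln\lambda)$, the map $\lambda^{-\nu_k}\alpha_k$ and its derivatives of orders one and two are bounded by $1/\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
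Call a smooth map \emph{tame} on a set if the map and each of its derivatives are bounded there by a power of $\lambda$. Since $\lambda\ge2$, constants can be absorbed into such powers. Let $W_k$ be \eqref{eq:W} truncated after the $k$th term of the sum. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

We construct by induction $W_k$ and a map $w_k(\bar z_k,\lambda)\in X_k^\perp\times\R^m$ such that
\begin{itemize}
\item $W_k$ and $\bar z_k$ are tame on $\{W_k\le2\}$;
\item $w_k$ is tame everywhere and vanishes outside $\{W_k\le2\}$;
\item on $\{W_k\le1\}$, with an exponent $N_0$ independent of $k$,
\begin{equation}\label{eq:ind}
H\bigl(\nabla W_k,(\bar z_k,0)+w_k\bigr)\le-\lambda-(\ell-k)+\lambda^{N_0}\bigl(\tfrac12-W_k\bigr)_+ .
\end{equation}
\end{itemize}

For $k=0$ take $w_0=\chi(W_0)\,g_0(\nabla W_0,\lambda^{N_0})$, where $N_0$ is so large that $|\nabla W_0|\le2^{N_0}$ on $\{W_0\le2\}$. On the compact set $\{W_0\le1\}$ we have $|\nabla W_0|+(\frac12-W_0)_+\ge c'>0$ and $H(\nabla W_0,(z_0,0))\le c''$. By \eqref{eq:dom}, the left-hand side of \eqref{eq:ind} is at most
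\[
c''+1-\lambda^{N_0}|\nabla W_0|\le c''+1-c'\lambda^{N_0}+\lambda^{N_0}(\tfrac12-W_0)_+ .
\]
So \eqref{eq:ind} holds for large $N_0$.

Let $k\ge1$. Split the previous virtual control as
\[
w_{k-1}=(\alpha_k,0)+w',\qquad \alpha_k\in X_k\cap X_{k-1}^\perp,\qquad w'\in X_k^\perp\times\R^m .
\]
The map $\alpha_k$ is tame, and $\bar z_{k-1}$ is tame on its support. Hence 2) holds for a sufficiently large $\nu_k$. Put $r=\lambda^{-\nu_k}(z_k-\alpha_k)$, so that $W_k=W_{k-1}+|r|^2$. Then $W_k$ and $\bar z_k$ are tame on $\{W_k\le2\}$.

On $\{W_k\le1\}$ we have $W_{k-1}\le1$ and $|r|\le1$. Moreover,
\begin{gather*}
(\bar z_k,0)+w'=(\bar z_{k-1},0)+w_{k-1}+(\lambda^{\nu_k}r,0),\\
\nabla W_k=\nabla W_{k-1}+2\Bigl(\frac{\partial r}{\partial\bar z_k}\Bigr)^{\!\top}r,\qquad
(\tfrac12-W_{k-1})_+\le(\tfrac12-W_k)_++|r| .
\end{gather*}
The induction hypothesis and \eqref{eq:lip} therefore give, for some $N'$,
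\[
H\bigl(\nabla W_k,(\bar z_k,0)+w'\bigr)\le-\lambda-(\ell-k+1)+\lambda^{N_0}(\tfrac12-W_k)_++\lambda^{N'}|r| .
\]
The $z_k$-component of $\nabla W_k$ is $2\lambda^{-\nu_k}r$, so $\dist(\nabla W_k,X_{k-1})=2\lambda^{-\nu_k}|r|$. Choose $N_k\ge N'+\nu_k$ such that $|\nabla W_k|\le\lambda^{N_k}$ on $\{W_k\le2\}$, and set
\[
w_k=\chi(W_k)\bigl(w'+g_k(\nabla W_k,\lambda^{N_k})\bigr).
\]
This map is tame. Inequality \eqref{eq:ind} follows from \eqref{eq:dom} and the subadditivity of $H$.

At the last stage $X_\ell^\perp=\{0\}$, so $w_\ell=(0,K)$, and \eqref{eq:ind} gives 1).
\end{proof}

Property 2) will be used in the following form. Choose $M_0\ge2$ such that $|z_0|\le M_0$ on $\{W_0\le1\}$. Then $W\le1$ implies that $\hat x$ lies in the convex set
\[
\mathcal M=\{\hat x:|\hat z_k|\le M_0\text{ for all }k\}.
\]
On $\mathcal M$ we have
\begin{equation}\label{eq:E}
W=W_0(\hat z_0)+\sum_{k=1}^\ell|\hat z_k|^2+E(\hat x,\lambda),
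\end{equation}
where $E$ and its derivatives of orders one and two in $(\hat x,\ln\lambda)$ are $O(1/\lambda)$.

\subsection{Fixed-time stabilization on $\R^n$}

We now tie $\lambda$ to the state by an implicit equation. The gains are polynomial in $\lambda$, so $\lambda$ can grow like a small negative power of the distance to the origin while the control still tends to zero.

\begin{lemma}\label{lem:U}
There is $a\in(0,1)$ with the following property. For every sufficiently large $\kappa$ there are continuous maps $U:\R^n\to[0,\infty)$ and $u_1:\R^n\to\R^m$, smooth off the origin and zero at it, such that
\begin{itemize}
\item[1)] $U$ is positive definite, its sublevel sets are compact, and $U\bigl(\frac{x+x'}2\bigr)<\max\{U(x),U(x')\}$ for $x\neq x'$;
\item[2)] for $x\ne0$ we have $|z_0|\le U(x)$, $|\nabla U(x)|\le6$ and
\begin{equation}\label{eq:U}
H\bigl(\nabla U,(x,u_1(x))\bigr)\le-\kappa\bigl(U^{1-a}+U^{1+a}\bigr).
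\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:back} with $W_0=|z_0|^2$. Put $a=1/(2N)$ and, for $v>0$,
\[
\lambda(v)=4\kappa(v^a+v^{-a}),\qquad F(x,v)=W\bigl(x/v,\lambda(v)\bigr).
\]
The scaled coordinates of $x/v$ are $\hat z_k=z_k/(v\lambda(v)^{\nu_k})$. Since $|d\ln\lambda/d\ln v|\le a$, they satisfy $v\,\partial_v\hat z_k=-b_k(v)\hat z_k$ with $b_k(v)\in[\frac12,\frac32]$.

At a root of $F=1$, formula \eqref{eq:E} gives $|\hat x|^2=1+O(1/\kappa)$. Hence, for large $\kappa$,
\[
v\,\partial_vF=-2\sum_kb_k|\hat z_k|^2+O(1/\kappa)\in[-4,-\tfrac12],\qquad |\nabla W|\le3 .
\]
For $x\ne0$ we have $F>1$ for small $v$ and $F\to0$ as $v\to\infty$. So there is exactly one root $v=U(x)$, and it depends smoothly on $x$. Put $u_1(x)=UK(x/U,\lambda(U))$.

For large $\kappa$ we have $|z_0|\le U\le2|x|$ and
\[
|x|+|u_1(x)|\le\mathrm{const}\cdot U\lambda(U)^N\le\mathrm{const}\cdot(U^{1/2}+U^{3/2}).
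\]
This gives continuity at the origin and compactness of the sublevel sets. The sets $\{U\le v\}$ and $\{U<v\}$ are $\{F(\cdot,v)\le1\}$ and $\{F(\cdot,v)<1\}$. By \eqref{eq:E}, for large $\kappa$ the function $F(\cdot,v)$ is strictly convex on a convex set containing them. This proves 1).

Implicit differentiation gives $\nabla U=\nabla W/(-v\,\partial_vF)$ at $v=U$. Hence $|\nabla U|\le6$. By Lemma~\ref{lem:back}, the left-hand side of \eqref{eq:U} is at most $-U\lambda(U)/4$, which proves 2).
\end{proof}

\begin{theorem}\label{thm:free}
Under Assumption~\ref{as:P}, the following are equivalent.
\begin{itemize}
\item[1)] There is no blocking family for $C=0$.
\item[2)] For every $T>0$ there is a fixed-time stabilizer with deadline $T$ that is smooth off the origin.
\item[3)] There is a nonempty open set of initial states such that, for each of them and each $\omega>0$, some controller ensures $e^{\omega t}x(t)\to0$ as $t\to\infty$.
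\end{itemize}
\end{theorem}

\begin{proof}
Under 1), Lemmas~\ref{lem:flag} and~\ref{lem:U} apply. By \eqref{eq:U}, the feedback $u_1$ makes the origin Lyapunov stable, with settling time at most
\[
\int_0^\infty\frac{dv}{\kappa(v^{1-a}+v^{1+a})}=\frac{\pi}{2a\kappa}.
\]
This gives 2), which implies 3).

If 1) fails, take $x_0$ in the open set with $\Xi x_0\neq0$. Since $y=0$, inequality \eqref{eq:lower} contradicts 3).
\end{proof}

In particular, measuring the parameters does not help. For asymptotic stabilization this phenomenon was found by Blanchini \cite{Bl}.

\section{Nonovershooting Stabilizer}\label{sec:non}

We first sweep out an invariant set with the origin on its boundary by off-center sets from Lemma~\ref{lem:back}. The construction makes this set convex, which will let us extend the feedback to $\R^n$.

\begin{lemma}\label{lem:cone}
Let $C\ne0$ have no blocking family, and let $\cO$ and $Q$ be as in Definition~\ref{def:non}. For every $T>0$ there are a compact convex set $\Omega\supset Q\cup\{0\}$ with $C\Omega\subset\widehat\cO$, a continuous map $u_0:\Omega\to\R^m$ with $u_0(0)=0$, and a continuous positive definite function $V$ on $\Omega$ such that
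\begin{itemize}
\item[1)] $H\bigl(\eta,(x,u_0(x))\bigr)\le0$ for every outer normal $\eta$ to $\Omega$ at $x$;
\item[2)] along every solution of \eqref{eq:plant} with $u=u_0(x)$ that stays in $\Omega$, the function $V$ is nonincreasing and vanishes for $t\ge T$.
\end{itemize}
\end{lemma}

\begin{proof}
Here $X_0=\im C^\top$, so $Cx=Cz_0$ and $C$ maps $X_0$ isomorphically onto $\R^p$. Let $Q_0$ be the convex hull of the projection of $Q$ onto $X_0$. Choose $W_0$ as in Lemma~\ref{lem:back} such that $W_0<\frac12$ on $Q_0$ and the compact set $\mathcal B=\{W_0\le1\}$ satisfies $C\mathcal B\subset\cO$. For instance, mollify a large multiple of $\dist(\cdot,Q_0)^2$ and add a small multiple of $|z_0|^2$.

Let $W,K,\nu_k,N$ be given by that lemma. Put $b=1/(2N)$. For a large $\lambda_0$ and $0<v\le1$ define
\[
\lambda(v)=\lambda_0v^{-b},\qquad \Psi(x,v)=vW\bigl(x/v,\lambda(v)\bigr)-v+\tfrac12v^{1+b}.
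\]
The scaled coordinates of $x/v$ are $\hat z_k=\lambda_0^{-\nu_k}v^{-(1-b\nu_k)}z_k$. The set $\{\Psi\le0\}$ lies in
\[
\mathcal D=\{(x,v):0<v\le1,\ |z_k|\le M_0\lambda_0^{\nu_k}v^{1-b\nu_k}\text{ for all }k\}.
\]
Since $\frac12<1-b\nu_k\le1$, the set $\mathcal D$ is convex, and $|x|\le\mathrm{const}\cdot v^{1/2}$ on it.

\textit{Convexity.} We claim that $\Psi$ is strictly convex on $\mathcal D$ for large $\lambda_0$. Take the second derivative at $(x,v)$ in the direction $(\zeta,\sigma v)$, and let $\hat\zeta_k$ be the components of $\zeta$ scaled like those of $x$. Put $\beta_k=1-2b\nu_k\in(0,1]$, so that $v|\hat z_k|^2=\lambda_0^{-2\nu_k}v^{-\beta_k}|z_k|^2$. By \eqref{eq:E}, the second derivative divided by $v$ equals
\begin{multline*}
(\hat\zeta_0-\sigma\hat z_0)^\top\nabla^2W_0\,(\hat\zeta_0-\sigma\hat z_0)
+\sum_{k=1}^\ell\Bigl(2|\hat\zeta_k-\beta_k\sigma\hat z_k|^2+\beta_k(1-\beta_k)\sigma^2|\hat z_k|^2\Bigr)\\
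+\tfrac12b(1+b)v^b\sigma^2+O(v^b/\lambda_0)\bigl(|\hat\zeta|^2+\sigma^2\bigr).
\end{multline*}
Since $|\hat z_k|\le M_0$ and $v\le1$, the explicit terms sum to at least $c_2v^b(|\hat\zeta|^2+\sigma^2)$. Both $c_2>0$ and the constant in the last term are independent of $\lambda_0$. The claim follows.

\textit{The set $\Omega$.} Because $\min_xW=\min W_0<\frac12$, the set $\{\Psi\le0\}$ has points for every $v\in(0,1]$. Its closure is the compact convex set $\{\Psi\le0\}\cup\{(0,0)\}$. Let $\Omega$ be the projection of this closure onto $\R^n$.

If $\Psi(x,v)\le0$, then $z_0\in v\mathcal B$. Hence $C\Omega\subset\widehat\cO$. As $\lambda_0\to\infty$, we have $\Psi(x,1)\to W_0(z_0)-\frac12<0$ uniformly on $Q$. So $Q\subset\Omega$ for large $\lambda_0$.

\textit{The feedback.} Since $0\notin\mathcal B$, the ratio $|z_0|/v$ is bounded above and away from zero on $\{\Psi\le0\}$. For $x\in\Omega\setminus\{0\}$ there is therefore a least $v$ with $\Psi(x,v)\le0$. Call it $V(x)$, and put $V(0)=0$.

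By strict convexity, $V(x)$ is the only $v\in(0,1]$ with $\Psi=0$ and $\partial_v\Psi\le0$. These conditions pass to limits, so $V$ is continuous on $\Omega\setminus\{0\}$. It is continuous at $0$ because it is comparable to $|z_0|$. Define
\[
u_0(x)=V K\bigl(x/V,\lambda(V)\bigr),\qquad u_0(0)=0 .
\]
At $v=V(x)$ we have $W=1-\frac12v^b\in[\frac12,1)$. So Lemma~\ref{lem:back} gives $|u_0|\le\lambda_0^NV^{1/2}$, which shows that $u_0$ is continuous, and
\begin{equation}\label{eq:Psi}
H\bigl(\nabla\Psi(x,v),(x,u_0(x))\bigr)\le-\lambda_0v^{1-b}\qquad\text{at }v=V(x).
\end{equation}
Consequently, for $x\ne0$ and $(A,B)\in\cP$, the point $x+t(Ax+Bu_0(x))$ lies in $\Omega$ for small $t>0$. This proves 1), the case $x=0$ being trivial.

\textit{The settling time.} By \eqref{eq:E}, $|\partial_v\Psi|\le c_3$ on $\mathcal D$ with $c_3$ independent of $\lambda_0$. Put $\kappa_0=\lambda_0/(2c_3)$. Let $x(\cdot)$ be a solution in $\Omega$ with $v_0=V(x(t_0))>0$, and consider
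\[
\psi(t)=\Psi\bigl(x(t),\,v_0-\kappa_0v_0^{1-b}(t-t_0)\bigr).
\]
For almost all $t>t_0$ near $t_0$,
\[
\dot\psi\le H\bigl(\nabla\Psi,(x,u_0(x))\bigr)+\kappa_0v_0^{1-b}|\partial_v\Psi| .
\]
The right-hand side is continuous in $t$, and it is negative at $t_0$ by \eqref{eq:Psi}. Since $\psi(t_0)=0$, we get $\psi<0$ just after $t_0$. By the definition of $V$, it follows that $D^+V\le-\kappa_0V^{1-b}$ whenever $V>0$. As $V\le1$, the solution reaches the origin by time $1/(b\kappa_0)$ and stays there. This time is less than $T$ for large $\lambda_0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:P} hold and let $C\neq0$ have full row rank. The following are equivalent.
\begin{itemize}
\item[1)] There is no blocking family for $C$, that is, $Z(L_n)=\{0\}$.
\item[2)] A nonovershooting stabilizer exists for every triple $(\cO,Q,T)$ as in Definition~\ref{def:non}.
\item[3)] There are $M>0$ and a nonempty open set of initial states such that, for each of them and each $T>0$, some controller ensures $x(T)=0$ and $|y|\le M$ on $[0,T]$.
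\item[4)] There is one $T>0$ such that, for each $x_0$ with $y_0=Cx_0\ne0$, some controller ensures $x(T)=0$ and $y\in\widehat\cO$ on $[0,T]$, where $\cO=\{y:|y-y_0|<|y_0|/2\}$.
\end{itemize}
If they hold, then for any $\varepsilon>0$ the stabilizer in 2) can be chosen input-to-state safe with gain $\varepsilon$. That is, for all parameter signals, all $q\in L^\infty$ and all $x_0\in\Omega$,
\begin{equation}\label{eq:issf}
\dist\bigl(y(t),\widehat\cO\bigr)\le\varepsilon\|q\|_{L^\infty(0,t)},\qquad t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
\textit{Sufficiency.} Assume 1). Take $\Omega,u_0,V$ from Lemma~\ref{lem:cone} for the deadline $T/2$. Take $U,u_1$ from Lemma~\ref{lem:U} for the same flag, with $\pi/(2a\kappa)\le T/2$. Let
\[
\rho(x)=\min_{x'\in\Omega}U(x-x').
\]
The set $\Omega$ is compact and convex. By part 1) of Lemma~\ref{lem:U}, the minimizer $P(x)$ is unique, and hence continuous in $x$. Define the continuous feedback
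\begin{equation}\label{eq:feedback}
u(x)=u_0(P(x))+u_1(x-P(x)).
\end{equation}
It equals $u_0$ on $\Omega$.

A minimum of smooth functions over a compact set is differentiable where the minimizer is unique, and its gradient is that of the minimizing function \cite{Da}. So $\rho$ is $C^1$ outside $\Omega$, with $\nabla\rho(x)=\nabla U(x-P(x))$. By optimality of $P(x)$, this vector is an outer normal to $\Omega$ at $P(x)$.

Split $(x,u)=(P,u_0)+(x-P,u_1)$. Apply part 1) of Lemma~\ref{lem:cone} to the first term and \eqref{eq:U} to the second. For every solution outside $\Omega$ we obtain
\begin{equation}\label{eq:rho}
\dot\rho\le-\kappa\bigl(\rho^{1-a}+\rho^{1+a}\bigr)+6|q| .
\end{equation}
In particular, all solutions are bounded and extend to $[0,\infty)$.

Let $q=0$. By \eqref{eq:rho}, the set $\Omega$ is positively invariant and is reached by time $T/2$. By Lemma~\ref{lem:cone}, every solution then vanishes for $t\ge T$.

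To prove stability, note that $\rho(x_0)\le U(x_0)$. So the time needed to reach $\Omega$ is at most $U(x_0)^a/(a\kappa)$, which tends to zero with $x_0$. Velocities are uniformly bounded on the compact invariant set $\{\rho\le1\}$. Thus a solution starting near the origin stays near it until it enters $\Omega$, and afterwards $V$ does not increase. This proves 2).

For $q\ne0$, inequality \eqref{eq:rho} gives $\dot\rho\le-2\kappa\rho+6|q|$. Hence $\rho(x(t))\le3\|q\|_{L^\infty(0,t)}/\kappa$ when $x_0\in\Omega$. The bound $|z_0|\le U$ gives
\[
\dist(Cx,\widehat\cO)\le|C(x-P(x))|\le\|C\|\rho(x).
\]
So \eqref{eq:issf} holds for large $\kappa$.

\textit{Necessity.} Statement 2) implies 3), with $\cO$ bounded and $Q$ a small ball. It implies 4), with $Q=\{x_0\}$. It remains to show that a blocking family rules out both 3) and 4).

By Lemma~\ref{lem:obstruction}, a controller can ensure $x(T)=0$ and $|y|\le M$ on $[0,T]$ only if
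\begin{equation}\label{eq:peak}
|\Xi x_0|_\infty\le cMTe^{\omega T}.
\end{equation}
Every nonempty open set contains a point with $\Xi x_0\ne0$. Letting $T\to0$ rules out 3).

For 4), suppose first that $\Xi x'\neq0$ for some $x'\in\ker C$. Adding a large multiple of $x'$ to $x_0$ leaves $y_0$ unchanged and violates \eqref{eq:peak} with $M=\frac32|y_0|$.

Otherwise all $\eta_i$ lie in $\im C^\top$, and so does $A_1^\top\eta_1$. Write $\eta_1=C^\top y_0$, choose $x_0$ with $Cx_0=y_0$, and apply the constant signal $(A_1,B_1)$. Then $\frac{d}{dt}y_0^\top y\ge-\mathrm{const}\cdot|y|$. On $\widehat\cO$ we have $y_0^\top y\ge|y_0||y|/3$. So $y_0^\top y$ decays at most exponentially, and $x(T)\neq0$.
\end{proof}

For one input, the class treated by classical backstepping is already the largest possible.

\begin{corollary}\label{cor:single}
Let $m=1$. There is no blocking family for $C$ if and only if, in some fixed linear coordinates, every plant in $\cP$ has the form
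\[
\dot x_i=\sum_{j=1}^{i+1}a_{ij}x_j,\qquad a_{i,i+1}\ne0,\qquad i=1,\dots,n,\qquad x_{n+1}=u,
\]
and $y$ is a multiple of $x_1$.
\end{corollary}

\begin{proof}
For this form, $L_k$ is spanned by the first $n-k$ unit vectors for $k\le n-1$, and $Z(L_{n-1})=\{0\}$. So the test is passed.

Conversely, assume that the test is passed. We construct vectors $b_1,b_2,\dots$, and for each plant we write $f_0=B$ and $f_j=Ab_j$. Let $k\le n-1$. Suppose that $b_1,\dots,b_k$ is a basis of $L_k^\perp$, and that for all plants and all $j<k$,
\[
f_j\in\spn\{b_1,\dots,b_{j+1}\}\setminus\spn\{b_1,\dots,b_j\}.
\]
Then $Z(L_k)$ is the union over $\cP$ of the kernels of the functionals $\eta\mapsto\eta^\top f_k$ on $L_k$. This union cannot span $L_k$, since the test would then fail. So these functionals are all nonzero and have the same kernel. Let $b_{k+1}$ be the vector $f_k$ of any one plant.

If $k\le n-2$, then $Z(L_k)\ne\{0\}$, so $L_{k+1}\ne L_k$. Hence $L_{k+1}=Z(L_k)$ and the induction continues. In the end, the basis $b_n,\dots,b_1$ gives the stated form. The inclusion $\im C^\top\subset L_{n-1}$ says that $y$ is a multiple of $x_1$.
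\end{proof}

We next determine which perturbations of a nominal model $(A_0,B_0)$ can be tolerated with a nonzero margin. Let
\[
\cP_\gamma=\Bigl\{[A\ \,B]=[A_0\ \,B_0]+\sum_{i=1}^sD_i\Delta_iE_i:\ \|\Delta_i\|\le\gamma\Bigr\},
\]
where the real blocks $\Delta_i$ are independent. For a subspace $L$ and $I\subset\{1,\dots,s\}$ put
\[
Y_I=\Bigl\{\eta\in L:\ [A_0\ \,B_0]^\top\eta\in(L\times\{0\})+\sum_{i\in I}\im E_i^\top\Bigr\}.
\]
Start with $I=\emptyset$. As long as some $i\notin I$ has $D_i^\top Y_I\neq\{0\}$, add it to $I$. Denote the final subspace $Y_I$ by $Y(L)$.

\begin{corollary}\label{cor:margin}
Let $\tilde L_0=\R^n$ and $\tilde L_{k+1}=\im C^\top+Y(\tilde L_k)$. There is $\gamma>0$ for which $\cP_\gamma$ has no blocking family for $C$ if and only if $Y(\tilde L_n)=\{0\}$.
\end{corollary}

\begin{proof}
Blocking families persist when $\gamma$ increases. So it suffices to show, for a fixed $L$, that $\spn Z(L)=Y(L)$ for all small $\gamma>0$. A vector $\eta\in L$ lies in $Z(L)$ exactly when there are multipliers $\mu_i$ with
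\[
[A_0\ \,B_0]^\top\eta+\sum_iE_i^\top\mu_i\in L\times\{0\},\qquad|\mu_i|\le\gamma|D_i^\top\eta| .
\]

For the final index set $I$, each $D_i^\top$ with $i\notin I$ vanishes on $Y_I$. So for $\eta\in Z(L)$,
\[
\dist(\eta,Y_I)\le\mathrm{const}\sum_{i\notin I}|\mu_i|\le\mathrm{const}\cdot\gamma\dist(\eta,Y_I).
\]
Hence $Z(L)\subset Y(L)$ for small $\gamma$.

For the converse, we claim that at each step a nonempty relatively open subset of $Y_I$ admits multipliers with $\mu_i=0$ for $i\notin I$ and $|\mu_i|<\gamma|D_i^\top\eta|$ for $i\in I$. This is clear for $I=\emptyset$. When $j$ is added, choose $\eta$ in that subset with $D_j^\top\eta\ne0$. Then $\mu_j=0$ also satisfies the strict inequality, and nearby points of $Y_{I\cup\{j\}}$ have nearby multipliers. This proves the claim, so $Z(L)$ spans $Y(L)$.
\end{proof}

\section{Examples}

\subsection{Exact margins for the plant of \cite{PK2}}

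Let
\[
A_0=\begin{pmatrix}3&0&1\\0&-1&1\\-2&0&0\end{pmatrix},\qquad
B=\begin{pmatrix}1&-1\\0&1\\0&1\end{pmatrix},\qquad
C=\begin{pmatrix}h_1^\top\\h_2^\top\end{pmatrix}=\begin{pmatrix}1&0&1\\0&1&-1\end{pmatrix},
\]
and let $A(t)=A_0+\Delta(t)$ with $\|\Delta(t)\|\le\gamma$. Here $Z(\R^3)=\spn\{h_2\}$, so $L_1=\im C^\top$. This is the plane orthogonal to $w=(-1,1,1)^\top$.

The test fails exactly when $h_2^\top(A_0+\Delta)w=0$ for some admissible $\Delta$. Since $h_2^\top A_0w=-2$ and $|h_2||w|=\sqrt6$, the statements of Theorem~\ref{thm:main} hold if and only if $\gamma<\sqrt{2/3}$.

For $C=0$ we get $L_1=\spn\{h_2\}$, and $A_0^\top h_2$ is at distance $2$ from this line. So fixed-time stabilization is possible if and only if $\gamma<\sqrt2$.

\subsection{An actuator that the nominal model ignores}

Consider
\[
\dot x_1=x_2+\delta u_1,\qquad\dot x_2=u_1+\delta u_2,\qquad y=x_1,\qquad|\delta(t)|\le\gamma .
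\]
The relative degree of $y$ is uncertain. The input $u_2$ has a gain of unknown sign and no effect on the nominal plant.

The equations $\delta\eta_1+\eta_2=0$ and $\delta\eta_2=0$ for the coordinates of $\eta$ force $\eta_2=0$. So $L_1$ is the first coordinate axis, $Z(L_1)=\{0\}$, and the test is passed for every $\gamma$. If $u_2$ is removed, the vectors $(1,\pm\gamma)^\top$ form a blocking family for $C=0$. The decay rate is then bounded for every $\gamma>0$, even if overshoot is allowed.

\subsection{A plant with no linear static stabilizer to upgrade}

Let $A=0$, $C=I_2$ and
\[
B=\begin{pmatrix}\delta_1&\delta_2&\delta_3\\-\delta_1&0&\delta_3\end{pmatrix},
\]
where $\delta$ ranges over the triangle with vertices $(-1,2,2)$, $(2,-1,2)$ and $(2,2,-1)$. The $2\times2$ minors of $B$ are $\delta_1\delta_2$, $2\delta_1\delta_3$ and $\delta_2\delta_3$. On the triangle $\sum\delta_i=3$ and $\delta_i\le2$, so at least two of the $\delta_i$ are nonzero. Hence $B$ always has rank two, and the test is passed.

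Each minor sums to zero over the three vertices. By the Cauchy--Binet formula, so does $\det(BK)$ for any $3\times2$ matrix $K$. Thus $BK$ is singular for some constant $\delta$, and no feedback $u=Kx$ is even asymptotically stabilizing. That uncertain plants can require nonlinear feedback goes back to Petersen \cite{Pe1}.

\subsection{Controllability of every realization is not enough}

Let $A=\bigl(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr)$ and $B=\operatorname{diag}(\delta,1-\delta)$ with $\delta(t)\in[0,1]$. A nonzero solution of $\dot\eta=-A^\top\eta$ meets the coordinate axes only at isolated times, so $B(t)^\top\eta(t)$ cannot vanish on an interval. Hence, for every signal known in advance, the plant is controllable on every interval. Yet the two unit vectors form a blocking family for $C=0$. No causal controller ensures finite-time convergence from any $x_0\ne0$.

\section{Conclusions}

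For linear plants with compact convex semialgebraic uncertainty, blocking families are the only obstruction to fixed-time stabilization without overshoot and without output peaking. When there is none, a continuous static feedback meets any deadline from any compact set of strictly safe states, with an arbitrarily small input-to-state safety gain. When there is one, neither memory nor measurement of the parameters helps. The construction makes no attempt to keep the gains small. Moderate-gain designs remain open, as does an exact criterion for the case in which the output may peak inside the safe cone.

\end{document}
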